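# How Much Data Does It Take to Protect Copyright Against Adaptive Users of a Language Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model protects its training data if no user, however they choose their prompts, is much more likely to obtain a work from it than from a model trained without that work. The known general route to this guarantee over $T$ prompts multiplies the amount of training data by about $\sqrt T$.

We show that logarithmic dependence on $T$ suffices and can be achieved efficiently. We turn any distribution-free learner of prompted generative models, used as a black box, into a server that stays accurate through $T$ adaptively chosen prompts and whose whole transcript is differentially private. For each fixed accuracy, a polynomial-time learner yields a polynomial-time server whose sample size is a polynomial times $\log T$. We also prove that $\log T$ is necessary, and that any method ending with a fixed trained model needs $\Omega(\sqrt T)$ examples, even for a task that is learnable from one example.

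## 1 Introduction

Chu, Song and Yang [CSY23] asked how a language model can learn from copyrighted data without reproducing it. They modify the objective of softmax regression so that the average loss on copyrighted examples exceeds the average loss on the others. Their wider aim is a protection that can be attached to any training method.

A gap between average losses does not limit the probability that a persistent user extracts a particular work. Neither does a guarantee for one prompt at a time, as Cohen [Coh25] showed for near access-freeness [VKB23]. Differential privacy of the *whole interaction* does limit it, and we take this as the goal.

The obstacle is its price. Some learnable tasks admit no privately released model at all [ALMM19]. One can instead keep the model hidden and make each response private, but then $T$ responses cost a factor of about $\sqrt T$ in data [DF18, BTT18].

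We make two contributions:

1. **An efficient reduction with logarithmic cost (Theorem 11).** Any distribution-free learner can be converted into a protected server whose sample size grows as $\log T$. The prompts may all be adversarial, and the responses may be random strings of any length. The reduction only runs the learner, samples from the resulting models and evaluates their likelihoods.
2. **Lower bounds (Theorem 12).** The factor $\log T$ is necessary. Protection applied only during training needs $\Omega(\sqrt T)$ examples. Nearly the same bound holds for all servers if the learner is guaranteed to work under only one prompt distribution.

Our method, *prompt substitution*, gradually replaces private training prompts by prompts that users have submitted. A prompt is accepted if it can replace some private data without hurting the trained model. A model trained on accepted prompts, with privately generated responses, can be used forever at no further privacy cost. We show that few prompts are ever accepted, and that a typical rejected prompt is already answered well by such models.

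The result has limits. The degree of the polynomial grows as $\log(1/\alpha)$ for error $\alpha$, and the constants are far from practical. The learner must be able to reach an error well below $\alpha$. We protect the training examples, and make no promise about the secrecy of user prompts.

## 2 Related Work

We review three lines of work and then the sources of our tools.

**Provable Copyright Protection.** Near access-freeness [VKB23] compares a model with one that never saw a given work, and anchored decoding [HHY+26] enforces such a comparison during generation. Cohen [Coh25] defines clean-room protection against interactive users and derives it from differential privacy on deduplicated data. Stability does not capture all of copyright law [EHLM23], and we make no legal claim.

**Private Learning and Generation.** Afzali et al. [AAB+26] show that every learnable class of distributions is privately learnable. They train accurate teachers, draw private synthetic data from them, and retrain. We use the same pattern for responses. It does not suffice for prompted models, because the prompt distribution need not be learnable. For prompted tasks, releasing a private model can be impossible statistically [ALMM19] or computationally [BZ16].

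**Private Prediction.** Black-box methods aggregate teachers trained on disjoint data [NRS07, PAE+17, DF18, BTT18]. Naor et al. [NNSY23] answer unboundedly many classification queries by reusing them as training data, provided that the queries follow the data distribution. Stemmer [Ste24] needs only a known fraction of them to do so.

The closest work is that of Yan [Yan26], who treats binary labels and fully adversarial queries. Yan obtains $\widetilde O(d^{3.5}\log^{3.5}T)$ examples for VC dimension $d$ when the queries are fixed in advance, and $\widetilde O(d^{5.5}\log T)$ for halfspaces in $\mathbb R^d$ when they are adaptive. These algorithms optimize over the class under constraints or use its geometry. We share the plan of paying only for a bounded number of hard queries. Theorem 11 includes the adaptive setting for general classes that Yan asks about. Its main content is that the reduction is efficient, uses only the given learner, and covers generative models.

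**Tools.** We use the sparse vector technique [DR14], boosting [FS97], and the moment method for generalization [DFH+15]. Our hidden variables are analyzed in the spirit of joint differential privacy [KPRU14]. Our responder randomizes the pointwise-minimum rule of [VKB23]. The lower bounds combine fingerprinting [BS95, Tar03, BUV14] with one-time pads, as in [HU14].

## 3 Preliminary

Section 3.1 fixes notation, and Section 3.2 states the problem.

### 3.1 Notations

Prompts and responses lie in countable sets $\mathcal X$ and $\mathcal Y$, and $y_0\in\mathcal Y$ is a default response. A *model* $P$ maps each prompt $x$ to a distribution $P(x)$ on $\mathcal Y$. We can sample from $P(x)$ and evaluate $P(y\mid x)$, as is the case for autoregressive models.

We write $\mathrm{TV}$ for total variation distance, $|\rho|$ for the mass of a measure $\rho$, $\mathbf 1_x$ for the point mass at $x$, and $\mathrm{unif}$ for the uniform distribution on $[n]$. Laplace noise of scale $\sigma$ is $\mathrm{Lap}(\sigma)$. Two random variables $U,U'$ are *$(\varepsilon,\delta)$-close* if $\Pr[U\in E]\le e^\varepsilon\Pr[U'\in E]+\delta$ for every event $E$, and vice versa.

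### 3.2 Problem Definition

A *task* is a set $\mathcal X_0\subseteq\mathcal X$ of legitimate prompts together with a target model $p$. Given a distribution $D$ on $\mathcal X_0$, an *example* is a pair $x\sim D$, $y\sim p(x)$. The error of a model is
$$\mathrm{err}_D(P):=\mathbb E_{x\sim D}\,\mathrm{TV}(P(x),p(x)).$$

**Definition 1 (Learner).** Let $\mathcal A$ be a randomized algorithm that maps any list of prompt-response pairs to a model. It *learns* a task with sample function $m_{\mathcal A}\ge1$ if, for every $\eta>0$ and every $D$ on $\mathcal X_0$, its expected error on $m_{\mathcal A}(\eta)$ independent examples is at most $\eta$.

**Definition 2 (Server).** A *server* receives $N$ examples and then answers $T$ prompts, one at a time. A *user* chooses each prompt anywhere in $\mathcal X$, after seeing the earlier responses. A server is *frozen* if it first computes a model from the examples and then draws every response independently from that model.

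**Definition 3 ($(\varepsilon,\delta)$-Copyright-Protected).** A server is *$(\varepsilon,\delta)$-copyright-protected* if, for every user and every two datasets differing in one example, the two transcripts are $(\varepsilon,\delta)$-close.

This is differential privacy of the interaction. Suppose that a work affects one example, and fix any notion of substantial similarity. Suppose that a user would produce something similar to the work with probability $\pi$ if that example were replaced by a blank. Then the user does so with probability at most $e^\varepsilon\pi+\delta$ in reality.

**Definition 4 (Accuracy).** Let $P_t(x)$ be the law of the $t$-th response to prompt $x$, given the full state of the server after $t-1$ rounds. The server is *$(\alpha,\beta)$-accurate* for a task and a distribution $D$ if, for every user,
$$\Pr[\,\mathrm{err}_D(P_t)\le\alpha\text{ for all }t\le T\,]\ge1-\beta .$$
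The user may know the task and $D$, but does not see the examples or the server's coins.

## 4 Methodology: Prompt Substitution

Section 4.1 describes how the data are accessed. Sections 4.2 and 4.3 define drafts and levels, and Section 4.4 assembles the server. Put $a:=\alpha/21$ and $m:=m_{\mathcal A}(a/100)$. All other parameters are set in Appendix A.2. The main ones are a grid width $\omega\approx a/m$, a draft length $K\approx m^2/a$, and a depth $L\approx\log(1/a)$.

### 4.1 Teachers and Measurements

Split the data into $n$ groups of $m_{\mathcal A}(\eta_0)+1$ examples. In group $i$, let $x_i$ be the prompt of the last example, and train a *teacher* $q_i$ on the others. We call $z_i:=(x_i,q_i)$ the $i$-th *block*. The loss of a model on this block is
$$e_i(P):=\mathrm{TV}(P(x_i),q_i(x_i))=\mathbb E_{y\sim P(x_i)}\Big(1-\frac{q_i(y\mid x_i)}{P(y\mid x_i)}\Big)_+ .$$

**Definition 5 (Responder).** On prompt $x$, the model $G$ draws $i_1,\dots,i_s$ independently and uniformly from $[n]$, and then draws $y\sim q_{i_1}(x)$. It keeps $y$ with probability
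$$(1-\eta_1/2)\,\frac{\min_jq_{i_j}(y\mid x)}{q_{i_1}(y\mid x)},$$
and otherwise returns $y_0$. For a distribution $\nu$ on prompts, $\mathrm{Train}(\nu)$ draws $m$ independent prompts from $\nu$, answers them independently with $G$, and runs $\mathcal A$.

Every quantity $v$ that we need is the mean of a $[0,1]$-valued variable that we can sample. Let $\mathrm{Est}(v)$ be a fresh empirical mean, and let $\mathrm{Meas}(v):=\mathrm{Est}(v)+\mathrm{Lap}(\sigma)$. Some measurements are *owned* by an index $i\in[n]$, and the others are called *public*. This distinction matters only in the analysis, since the user sees only responses.

For a measure $\rho$ on $[n]$, define its normalization by
$$\widehat\rho:=\frac{\rho+(\lambda-|\rho|)_+\,\mathrm{unif}}{\max\{|\rho|,\lambda\}} .$$
This equals $\rho/|\rho|$ when $|\rho|\ge\lambda$. We also regard $\widehat\rho$ as a distribution on prompts, through $i\mapsto x_i$.

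### 4.2 Drafts

A draft is a training distribution that is partly private and partly made of user prompts.

**Definition 6 (Draft).** A draft $d$ has a list $Q_d$ of user prompts and two measures on $[n]$, a *target* $B_d$ and a *remainder* $\rho_d$. With $r_d:=K-|Q_d|$, define
$$\nu_d:=\frac1K\sum_{x\in Q_d}\mathbf 1_x+\frac{r_d}K\,\widehat\rho_d,\qquad J_d(\nu):=\mathbb E_{P\sim\mathrm{Train}(\nu)}\,\mathbb E_{i\sim\widehat B_d}\,e_i(P).$$
The *score* $\phi_d(x)$ is the expectation $J_d(\nu_d)$, with one uniformly chosen training prompt replaced by $x$ before the responses are drawn.

A low score means that the prompt is useful for training. Drafts have three operations.

- $\mathrm{New}(B)$: set $B_d=\rho_d=B$, let $Q_d$ be empty, and run $\mathrm{Refresh}(d)$.
- $\mathrm{Refresh}(d)$: for each $i$, set $\psi_d(i):=\mathrm{Meas}(\phi_d(x_i))$, owned by $i$. For each $\theta\in\Theta:=\{-\omega,0,\omega,\dots,1+2\omega\}$, set $f(\theta):=\mathrm{Meas}(\widehat\rho_d\{i:\psi_d(i)\ge\theta\})$. Let the *cutoff* $\theta_d$ be the largest $\theta$ with $f(\theta)\ge1/r_d$, and put $f_d:=f(\theta_d)$.
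- $\mathrm{Swap}(d,x)$: multiply $\rho_d(i)$ by $1-1/(r_df_d)$ for every $i$ with $\psi_d(i)\ge\theta_d$. Then append $x$ to $Q_d$.

A swap thus trades about $1/K$ of the least useful private training mass for $x$. We say that $d$ *covers* $i$ if $\psi_d(i)<\theta_d+\omega$.

### 4.3 Levels

A user can stall a draft by withholding the prompts that it needs. The draft then covers those prompts, and the remaining ones are passed to the next level.

**Definition 7 (Level).** There are $L$ levels. Level $\ell$ has an input measure $\mu_\ell$ on $[n]$, with $\mu_1:=\mathrm{unif}$. It is either *open* and holds drafts, or *closed* and holds one model and a set of *flagged* indices. Its output is
$$\mu_{\ell+1}(i):=c_\ell(i)\,\mu_\ell(i)+\frac a{20n}.$$
At an open level, $c_\ell(i)$ is $0$ if one of its drafts covers $i$, and $1$ otherwise. At a closed level, $c_\ell(i)$ is $2$ if $i$ is flagged, and $1/2$ otherwise.

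$\mathrm{Reset}(\ell)$ goes through $j=\ell,\dots,L$ in order. It computes $\mu_j$, erases level $j$, and opens it with the single draft $\mathrm{New}(\mu_j)$.

### 4.4 The Server

The rule $\mathrm{Agg}(x)$ uses only the models of the closed levels, and returns $y_0$ if there are none. It estimates all their pairwise TV distances at $x$ to within $a$, with total failure probability at most $a$. The *radius* of a model is the least estimated distance within which a strict majority of the models lie. The rule samples from a model of least radius.

**Algorithm 1.** Run $\mathrm{Reset}(1)$. Draw $\chi\sim\mathrm{Lap}(24kH\Delta)$ at the start and after every acceptance. On each prompt $x$:

1. **Gate.** *Accept* $x$ if some level is open and
$$\min_d\big(\mathrm{Est}(\phi_d(x))-\theta_d\big)+\mathrm{Lap}(48kH\Delta)\le4\omega+\chi,$$
where $d$ ranges over all current drafts. Otherwise reply with $\mathrm{Agg}(x)$ and wait for the next prompt.
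2. **Substitute.** Choose $d$ minimizing $\mathrm{Meas}(\phi_d(x))-\theta_d$, and let $\ell$ be its level. Reply with a draw from $G(x)$, and run $\mathrm{Swap}(d,x)$.
3. **Update the level.**
   - If $r_d>3$, run $\mathrm{Refresh}(d)$. Let $B:=\mu_\ell-\sum_{d'}\rho_{d'}$, summing over the drafts of level $\ell$. If $\mathrm{Meas}(|B|/|\mu_\ell|)\ge0.9$, add the draft $\mathrm{New}(B)$.
   - If $r_d=3$, run $\mathrm{Train}$ independently $s$ times on the uniform distribution over $Q_d$. Keep the candidate $P$ with the least $\mathrm{Meas}(\mathbb E_{i\sim\widehat B_d}e_i(P))$. Close the level with model $P$, discarding its drafts. Flag $i$ if $\mathrm{Meas}(e_i(P))>2a$, a measurement owned by $i$.
4. Run $\mathrm{Reset}(\ell+1)$.

If a cutoff is undefined, or a level would hold more than $K$ drafts, the server *halts* and replies $y_0$ from then on.

## 5 Properties of Prompt Substitution

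The analysis rests on three properties, one for each subsection below.

### 5.1 Substitution Preserves Accuracy

**Lemma 8 (Informal version of Lemma 18).** With high probability, whenever a draft reaches $r_d=3$, training on its user prompts alone gives expected loss at most $a/20$ on its target.

The user prompts need not be legitimate, and $G$ need not answer them correctly. The gate tests their effect on training directly. The proof is in Appendix D.

### 5.2 Almost Every Block Is Served

**Lemma 9 (Informal version of Lemma 19).** With high probability, at all times, all but $2an$ indices are covered by a draft or are unflagged at a strict majority of the closed levels.

Each level, whether open or closed, removes a constant fraction of the mass that it receives. The proof is also in Appendix D.

### 5.3 The Hidden Weights Do Not Leak

Changing one block could alter all later weights substantially, so a direct sensitivity argument fails. We therefore prove a stronger statement.

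**Lemma 10 (Informal version of Lemma 17).** Any $k$ blocks remain private against an observer who sees all other blocks and the entire history of their weights.

Given what this observer sees, each measurement has sensitivity proportional to $1/n$. The number of measurements is proportional to $n$, so composition costs only a factor proportional to $\sqrt n$. The proof is in Appendix C.

## 6 Accuracy and Copyright Protection Guarantees

Section 6.1 gives the main theorem. Section 6.2 shows which of its features are necessary.

### 6.1 Protection at Logarithmic Cost

**Theorem 11.** Let $\alpha,\beta,\delta\in(0,1/2)$, $\varepsilon\in(0,1]$ and $T\ge2$. Given $\mathcal A$ and $m_{\mathcal A}$, put $m=m_{\mathcal A}(\alpha/2100)$. There are
$$\eta_0\ge\frac{\alpha^{O(1)}}{m\log(m/\beta\delta)},\qquad n\le\Big(\frac m\alpha\Big)^{O(\log(1/\alpha))}\log^{O(1)}\Big(\frac1{\beta\delta}\Big)\cdot\log T,$$
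and a server using $N=O(n\,m_{\mathcal A}(\eta_0)/\varepsilon)$ examples, such that:

- **Part 1.** The server is $(\varepsilon,\delta)$-copyright-protected, with no assumption on $\mathcal A$ or the data.
- **Part 2.** It is $(\alpha,\beta)$-accurate for every task that $\mathcal A$ learns with sample function $m_{\mathcal A}$, and every $D$ on $\mathcal X_0$.
- **Part 3.** Its setup, and each response, take $N^{O(1)}$ arithmetic operations and calls to $\mathcal A$ and to the models that $\mathcal A$ returns.

The implied constants are absolute. In particular, nothing depends on the sizes of $\mathcal X$ and $\mathcal Y$. If $\mathcal A$ has polynomial sample size and running time, then for each fixed $\alpha$, polynomial data and polynomial time per response support exponentially many adaptive prompts. Appendix E contains the proof.

### 6.2 Lower Bounds

**Theorem 12.** Consider servers with $N$ examples that are $(1,1/(10N))$-copyright-protected and $(1/16,1/16)$-accurate over $T$ prompts for every task in a given family, with $D$ uniform on $\mathcal X_0$.

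For every $M\ge400N^2$, there is a family with $O(M)$-bit prompts and binary responses, which one linear-time algorithm learns exactly from one example, such that:

- **Part 1.** Every such server has $T\le100N^22^N$. Hence $N\ge(1-o(1))\log_2T$.
- **Part 2.** Every such frozen server has $T\le200N^2$.

There is also a family on which one linear-time algorithm has expected error at most $2^{-j}$ from $j$ examples under the uniform $D$, such that:

- **Part 3.** Every such server has $T\le400N^2(1+\ln N)$.

Appendix F contains the proof. Part 2 applies to every method that changes the training objective or the optimizer and then deploys the resulting model. On the same family, Theorem 11 needs only $\log T\cdot\mathrm{polylog}(1/\delta)$ examples. Part 3 shows that the requirement "for every $D$" in Definition 1 cannot be dropped.

## 7 Conclusion

For a general distribution-free learner, the data needed to protect the training set through $T$ adaptive prompts grows as $\Theta(\log T)$. An efficient black-box reduction attains this rate at every fixed accuracy. Training alone cannot attain it, so the server must adapt to the prompts that it receives. We leave open whether the reduction can also be made polynomial in $1/\alpha$.

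# Appendix

**Road map.** Appendix A lists the privacy tools and the parameters. Appendix B analyzes the responder, and Appendix C proves privacy. Appendix D proves accuracy on the blocks. Appendix E extends it to fresh prompts and proves Theorem 11. Appendix F proves Theorem 12.

## A Preliminary

### A.1 Basic Privacy Facts

**Fact 13.** Parts 1 and 2 concern a fixed pair of inputs.

- **Part 1 (Composition [DR14]).** Suppose that step $j$ of a process has $(\varepsilon_j,\delta_j)$-close outputs, given any values of the earlier outputs. Then the full outputs are $(\sum_j\varepsilon_j,\sum_j\delta_j)$-close. If there are $h$ steps, each $(\varepsilon_0,0)$-close with $\varepsilon_0\le1$, then the full outputs are $(\varepsilon_0\sqrt{2hs}+2h\varepsilon_0^2,\ e^{-s})$-close for every $s>0$.
- **Part 2 (Sparse vector [DR14]).** Suppose that adaptively chosen queries each differ by at most $\Delta'$ on the two inputs. Perturb a threshold once by $\mathrm{Lap}(2\Delta'/\varepsilon_1)$ and each query by $\mathrm{Lap}(4\Delta'/\varepsilon_1)$. The comparison results, up to and including the first crossing, are $(\varepsilon_1,0)$-close.
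- **Part 3 (Subsampling [BBG18]).** Running a $(1,\delta)$-differentially private algorithm on a uniformly random fraction $\gamma$ of the examples is $(\ln(1+\gamma(e-1)),\gamma\delta)$-differentially private.

### A.2 Parameters

Recall that $a=\alpha/21$ and $m=m_{\mathcal A}(a/100)$. Set
$$\omega=\frac1{\lceil1000m/a\rceil},\quad K=\Big\lceil\frac{1100m^2}a\Big\rceil,\quad\xi=\frac\omega K,\quad\lambda=\frac a{20K},$$
$$L=\lceil20\ln(1/a)\rceil,\quad W=2^L,\quad H=K^{2L},\quad k=\Big\lceil\log_2\frac{16H}\beta\Big\rceil,\quad\zeta=\frac{\min\{\beta,\delta,a^k\}}{10}.$$
Let $s$ be the least positive integer with $H(2e^{-s}+(1+sm)k2^{-s})\le\zeta$, and set
$$\eta_1=\frac{a^2}{2300\,mW},\quad\eta_0=\frac{\eta_1}{4s},\quad\Delta=\frac{5msW}{\lambda n},\quad\sigma=90kH\Delta\sqrt{Lns}.$$
Let $n$ be the least integer with $n\ge\max\{K,4k,s,|\Theta|\}$ and
$$3e^{-n\eta_0^2/2}\le\zeta,\qquad\frac{2ks(1+sm)}{n\eta_1}\le\frac1{4H},\tag{1}$$
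$$\Delta+\sigma\ln\frac{20LnH}\zeta\le\xi,\qquad48kH\Delta\ln\frac{T+H}\zeta\le\frac\omega3.\tag{2}$$
Here $\Delta$ is proportional to $1/n$ and $\sigma$ to $1/\sqrt n$, and only the last condition involves $T$. Hence $n\le(Hs)^{O(1)}\log T$. Also $W=a^{-O(1)}$ and $s\le\log^{O(1)}(1/a)\log(m/\beta\delta)$. This gives the bounds on $\eta_0$ and $n$ in Theorem 11.

## B The Responder

**Lemma 14.** Fix a prompt $x$.

- **Part 1.** $\mathrm{TV}(G(x),p(x))\le\eta_1/2+\frac sn\sum_j\mathrm{TV}(q_j(x),p(x))$.
- **Part 2.** Changing the teachers in a set $I$ of size $k$ moves $G(x)$ by at most $ks/n$ in TV. The two draws are $(2ks/(n\eta_1),\ k2^{-s})$-close.

*Proof.* We omit $x$. The probability of drawing and keeping $y$ is $(1-\eta_1/2)\,\mathbb E\min_jq_{i_j}(y)$.

**Proof of Part 1.** We have
$$\sum_y\min\{G(y),p(y)\}\ge(1-\tfrac{\eta_1}2)\,\mathbb E\sum_y\min\{p(y),q_{i_1}(y),\dots,q_{i_s}(y)\}\ge(1-\tfrac{\eta_1}2)\Big(1-\frac sn\sum_j\mathrm{TV}(q_j,p)\Big),$$
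where the second step uses $\min\{p,q_{i_1},\dots,q_{i_s}\}\ge p-\sum_j(p-q_{i_j})_+$. The left side equals $1-\mathrm{TV}(G,p)$.

**Proof of Part 2.** The responder consults $I$ with probability at most $ks/n$, which gives the first claim.

For $v>0$, let $c(y,v)$ and $c'(y,v)$ be the fractions of teachers with $q_j(y)\ge v$ before and after the change. Then $\mathbb E\min_jq_{i_j}(y)=\int_0^\infty c(y,v)^s\,dv$. If $c\ge1/2$, then $c'\ge(1-2k/n)c\ge e^{-4k/n}c$. If $c<1/2$, then $c^s\le2^{-s}$, and moreover $c\le c'$ unless some $j\in I$ has $q_j(y)\ge v$. Therefore
$$c^s\le e^{4ks/n}c'^s+2^{-s}\sum_{j\in I}\mathbb 1[v\le q_j(y)].$$
The last term contributes $k2^{-s}$ when integrated over $v$ and summed over $y$.

The probability of keeping nothing is at least $\eta_1/2$ and changes by at most $ks/n$. So it changes by a factor of at most $e^{2ks/(n\eta_1)}$. The claim follows from $\eta_1\le1/2$ and symmetry. ∎

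## C Privacy

In every execution, induction gives
$$\sum_{d\text{ in level }\ell}\rho_d\le\mu_\ell,\qquad0\le\rho_d\le B_d\le\mu_\ell,\qquad\frac a{20n}\le\mu_\ell(i)\le\frac Wn\qquad(\ell\le L).\tag{3}$$

### C.1 Few Prompts Are Accepted

**Lemma 15.** Every execution accepts fewer than $H$ prompts.

*Proof.* For each level, count the swaps since its last reset. This count is below $K^2$, because the level creates at most $K$ drafts and each receives at most $K-3$ prompts. Read the $L$ counts as the digits of a number in base $K^2$, with level 1 most significant. An acceptance increments one digit and clears the later ones. So the number strictly increases, and it stays below $K^{2L}$. ∎

The initialization, and Steps 3 and 4 of each acceptance, make at most $10Ln$ measurements. Step 2 makes at most $LK$. Hence there are at most $20LnH$ measurements, and at most $LKT$ further estimates at the gate.

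Each $\mathrm{Est}(v)$ uses $O(\Delta^{-2}\log(nHT/\zeta))$ samples. By Hoeffding's inequality, all estimates are then within $\Delta$ of their means, except with probability $\zeta$.

The *clipped server* projects each $\mathrm{Est}(v)$ onto $[v-\Delta,v+\Delta]$. It can be coupled to agree with the real server except with probability $\zeta$. Lemmas 17 to 20 concern the clipped server.

### C.2 Sensitivity

**Lemma 16.** Let $|I|=k$. Consider two states such that:

- they have the same lists, cutoffs, candidate models and models of closed levels;
- they have the same blocks, weights and owned measurements outside $I$;
- all their weights inside $I$ lie in $[0,W/n]$.

Then $\phi_d(x)$ differs by at most $k\Delta$ between the states, for every $d$ and $x$. If both states satisfy (3), the same holds for every measured quantity not owned by an index in $I$.

*Proof.* Corresponding measures differ by at most $kW/n$ in $\ell_1$. Padding to mass $\lambda$ at most doubles this distance. Normalizing measures of mass at least $\lambda$ multiplies it by at most $2/\lambda$. So the normalized measures are within $2kW/(\lambda n)$ in TV, and each gives $I$ mass at most $2kW/(\lambda n)$.

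Thus draws from them can be coupled to be the same index outside $I$, except with probability $4kW/(\lambda n)$. This handles the quantities behind $f(\theta)$ and the average losses of candidates.

The experiment defining $\phi_d(x)$ makes at most $m$ such draws and $m$ draws from $G$. By Lemma 14, its mean changes by at most $4mkW/(\lambda n)+mks/n\le k\Delta$.

The ratio $|B|/|\mu_\ell|$ changes by at most $2kW/(\lambda n)$, because $|\mu_\ell|\ge\lambda$. Finally, $e_j(P)$ is unchanged for $j\notin I$. ∎

### C.3 Main Result

For $I\subseteq[n]$, the *view* $V_I$ consists of the blocks outside $I$, the transcript, the gate decisions, all measurements not owned by $I$, and the training sets and candidate models of Step 3.

**Lemma 17 (Formal version of Lemma 10).** Fix a user and a set $I$ of size $k$. For any two sequences of blocks that agree outside $I$, the views $V_I$ are $(1,\zeta)$-close.

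*Proof.* Fix all coins except those of the gate noise, the noise in measurements not owned by $I$, and the draws from $G$ made outside $\mathrm{Est}$. It suffices to prove the claim for each such choice. On either input, the full state apart from the gate noise is then a function of the view so far.

The control flow depends only on the view. The weights $\mu_\ell(j)$, $B_d(j)$ and $\rho_d(j)$ depend only on the control flow, the public measurements, and the measurements owned by $j$. Hence, given the same view so far, the two states satisfy the conditions of Lemma 16. Every clipped estimate not owned by $I$ therefore differs by at most $k\Delta+2\Delta\le3k\Delta$.

By Lemma 15, the view is generated in at most $H$ rounds, starting with the initialization. Each round has four consecutive parts, some possibly empty:

1. the measurements of Step 2;
2. at most $1+sm$ draws from $G$;
3. at most $10Ln$ further measurements;
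4. a run of the gate, up to the next acceptance.

Each revealed measurement is $(\varepsilon_0,0)$-close, with $\varepsilon_0=3k\Delta/\sigma=1/(30H\sqrt{Lns})$. By Fact 13, parts 1 and 3 are each $(1/(4H),e^{-s})$-close.

By Lemma 14 and (1), part 2 is $(1/(4H),(1+sm)k2^{-s})$-close. Its prompts come from the transcript, and the candidates are functions of these prompts and draws.

Part 4 is $(1/(4H),0)$-close by the sparse vector fact with $\Delta'=3k\Delta$. The replies of $\mathrm{Agg}$ and the user's next prompts are functions of the view.

Adding up the $4H$ parts and using the choice of $s$ proves the lemma. ∎

## D Accuracy on the Blocks

From now on, $\mathcal A$ learns the task and the examples are drawn using $D$. The blocks are then independent and identically distributed, and $x_i$ is independent of $q_i$. The *good event* consists of four conditions.

- **(G1)** Each of $\frac1n\sum_j\mathrm{err}_D(q_j)$, $\frac1n\sum_i\mathrm{TV}(q_i(x_i),p(x_i))$ and $\frac1{n^2}\sum_{i,j}\mathrm{TV}(q_j(x_i),p(x_i))$ is at most $2\eta_0$.
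- **(G2)** Every $\mathrm{Meas}(v)$ is within $\xi$ of $v$.
- **(G3)** Every noise variable at the gate, including $\chi$, is at most $\omega/3$ in absolute value.
- **(G4)** Whenever a level closes, some candidate has average loss under $\widehat B_d$ at most twice its expectation.

Each condition fails with probability at most $\zeta$. For (G1), the three averages have means at most $\eta_0$ and bounded differences $2/n$, so McDiarmid's inequality and (1) apply. For (G2) and (G3), use (2) and the Laplace tail. For (G4), Markov's inequality gives failure probability at most $H2^{-s}$.

By Lemma 14, (G1) implies
$$\mathrm{err}_D(G)\le\eta_1,\qquad\frac1n\sum_i\mathrm{TV}(G(x_i),p(x_i))\le\eta_1.\tag{4}$$
We also use $\xi\le\omega\le a/1000$ and $k\Delta\le\omega/3$.

### D.1 Drafts

**Lemma 18 (Formal version of Lemma 8).** On the good event, the following hold for every draft $d$ of every level $\ell$.

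- **Part 1.** $|B_d|\ge0.89|\mu_\ell|$ and $|\rho_d|\ge2|B_d|/K\ge\lambda$. The server never halts.
- **Part 2.** After each $\mathrm{Refresh}(d)$, the indices covered by $d$ have $\widehat\rho_d$-mass at least $0.7$.
- **Part 3.** If $r_d=3$ and $\bar\nu$ is uniform over $Q_d$, then $J_d(\bar\nu)\le a/20$.

*Proof.* **Proof of Parts 1 and 2.** At a refresh we have $4\le r_d\le K$, and all values $\psi_d(i)$ lie in $[-\omega,1+\omega]$. Hence $f(-\omega)\ge1-\xi$ and $f(1+2\omega)\le\xi<1/K$. So $\theta_d$ exists and $\theta_d+\omega\in\Theta$. By maximality of $\theta_d$, the uncovered indices have mass at most $1/r_d+\xi\le0.3$. This proves Part 2.

The bound on $|B_d|$ follows from the test in Step 3, or from $B_d=\mu_\ell$ after a reset.

Consider a swap, and write $r$ and $\rho$ for the values before it. Assume inductively that $|\rho|\ge\lambda$. Let $F:=\widehat\rho\{i:\psi_d(i)\ge\theta_d\}$. The swap removes a fraction $\kappa=F/(rf_d)$ of the mass of $\rho$. Since $|F-f_d|\le\xi$ and $rf_d\ge1$,
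$$|\kappa-1/r|\le\xi.\tag{5}$$
So the mass is multiplied by at least $(1-1/r)(1-2\xi)$. The product of these factors over $r=4,\dots,K$ is at least $(3/K)(1-2\omega)\ge2/K$. Together with $|\mu_\ell|\ge a/20$, this gives the bound on $|\rho_d|$ and completes the induction.

Every remainder therefore has mass above $|\mu_\ell|/K$. By (3), a level holds fewer than $K$ drafts, so the server never halts.

**Proof of Part 3.** At creation, $\nu_d=\widehat B_d$. This is a distribution on $\mathcal X_0$, and $\widehat B_d(i)\le23W/(an)$ by Part 1 and (3).

If the training responses came from $p$ and the loss were measured against $p$, the expected loss would be at most $a/100$ by Definition 1. Drawing the $m$ responses from $G$ adds at most $m(23W/a)\eta_1=a/100$, by (4). Measuring the loss against the teachers adds at most $a/100$, by (G1). So initially $J_d(\nu_d)\le0.03a$.

Now consider $\mathrm{Swap}(d,x)$, and mark the new values with a prime. The gate errs by at most $\omega$, and the choice of draft in Step 2 loses at most $2\xi$. Hence $\phi_d(x)\le\theta_d+7\omega$.

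Let $\tau$ be $\widehat\rho$ conditioned on $\psi_d\ge\theta_d$. On its support, $\phi_d\ge\theta_d-\omega$. Since $\widehat\rho=(1-\kappa)\widehat\rho'+\kappa\tau$, we have
$$\nu'-\nu=\frac1K(\mathbf 1_x-\tau)+\frac{r\kappa-1}K(\widehat\rho'-\tau).$$
By (5), it follows that $\|\nu'-\nu\|_1\le4/K$ and $\int\phi_d\,d(\nu'-\nu)\le8\omega/K+\xi=9\omega/K$.

The function $J_d(\nu)$ is the integral of a fixed $[0,1]$-valued function against $\nu^{\otimes m}$. Along the segment from $\nu$ to $\nu'$, its first derivative at $\nu$ is $m\int\phi_d\,d(\nu'-\nu)$. Its second derivative is at most $m^2\|\nu'-\nu\|_1^2$ throughout. Taylor's theorem gives
$$J_d(\nu')-J_d(\nu)\le\frac{9m\omega}K+\frac{8m^2}{K^2}.$$
There are fewer than $K$ swaps. At the end, $\mathrm{TV}(\nu_d,\bar\nu)\le3/K$, so passing to $\bar\nu$ adds at most $3m/K$. Therefore
$$J_d(\bar\nu)\le0.03a+9m\omega+11m^2/K\le0.049a.\qquad∎$$

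### D.2 Levels

Call an index *unserved* if no current draft covers it and at least half of the closed levels flag it. The second condition holds vacuously if no level is closed.

**Lemma 19 (Formal version of Lemma 9).** On the good event, at most $2an$ indices are unserved whenever the server awaits a prompt.

*Proof.* We claim that $\sum_ic_\ell(i)\mu_\ell(i)\le0.95|\mu_\ell|$ at every level.

Suppose that the level is open. If its last update created a draft, its remainders sum to $\mu_\ell$. Otherwise the test in Step 3 failed, so their total mass is at least $0.09|\mu_\ell|$. By (3) and Part 2 of Lemma 18, the covered indices have $\mu_\ell$-mass at least $0.7\cdot0.09|\mu_\ell|\ge0.05|\mu_\ell|$.

Suppose that the level was closed by the draft $d$. By (G2), (G4) and Part 3 of Lemma 18, its model has average loss at most $a/10+2\xi\le0.12a$ under $\widehat B_d$. A flagged index has loss above $a$, so the flagged indices have $\widehat B_d$-mass at most $0.12$. Since $|\mu_\ell-B_d|\le0.11|\mu_\ell|$, their $\mu_\ell$-mass is at most $0.23|\mu_\ell|$. The sum is then at most $(0.5+1.5\cdot0.23)|\mu_\ell|$, which proves the claim.

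Thus $|\mu_{\ell+1}|\le0.95|\mu_\ell|+a/20$, and so $|\mu_{L+1}|\le0.95^L+a\le2a$. An unserved index has $\prod_\ell c_\ell(i)\ge1$, and hence $\mu_{L+1}(i)\ge1/n$. ∎

## E Accuracy on Fresh Prompts

### E.1 Generalization

In a given state, let $g(x):=\min_d(\phi_d(x)-\theta_d)$, with $g=\infty$ if no level is open. A block $(x,q)$ is *$c$-bad* if $g(x)>c$ and at least half of the models $P$ of closed levels have $\mathrm{TV}(P(x),q(x))>3a$.

For $h\in[H]$, consider the state during the $h$-th run of the gate. Let $\pi_h$ be the probability that an independent new block is $3\omega$-bad in this state. Put $\pi_h:=0$ if that run does not occur.

**Lemma 20.** With probability at least $1-\beta/4$, we have $\pi_h\le4a$ for all $h$.

*Proof.* Fix $h$. On the good event, a covered index has $g(x_i)\le2\omega$, and an index with $e_i(P)>3a$ is flagged. So every $2\omega$-bad block of the data is unserved. By Lemma 19, there are at most $2an$ of them.

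Fix $I$ of size $k$. Let $g_I$ be $g$ computed after replacing the blocks in $I$ by a fixed block and setting their weights to zero. Then $g_I$ is determined by $V_I$, and $|g_I-g|\le k\Delta\le\omega/2$ by Lemma 16.

For a $k$-tuple $w$ of blocks, let $E(V_I,w)$ be the event that run $h$ occurs and all blocks of $w$ are $2.5\omega$-bad, with $g_I$ in place of $g$. Let $z'_I$ be an independent copy of $z_I$, and let $V'_I$ be the view when $z'_I$ replaces $z_I$. Then
$$\begin{aligned}\mathbb E\,\pi_h^k&\le\Pr[E(V_I,z_I')]\\&=\Pr[E(V_I',z_I)]\\&\le e\Pr[E(V_I,z_I)]+\zeta\\&\le e\Pr[\text{run }h\text{ occurs and all blocks of }z_I\text{ are }2\omega\text{-bad}]+\zeta,\end{aligned}$$
where the first and last steps use $|g_I-g|\le\omega/2$, the second uses exchangeability, and the third is Lemma 17 for fixed values of all the blocks.

Average over a uniformly random $I$. The good event fails with probability at most $4\zeta$, and $\zeta\le a^k/10$, so
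$$\mathbb E\,\pi_h^k\le e\big((2a)^k+4\zeta\big)+\zeta\le4(2a)^k.$$
Markov's inequality gives $\Pr[\pi_h>4a]\le4\cdot2^{-k}\le\beta/(4H)$. A union bound over $h$ finishes the proof. ∎

### E.2 Proof of Theorem 11

Let $N_1:=n(m_{\mathcal A}(\eta_0)+1)$ and $N:=\lceil2N_1/\varepsilon\rceil$. The server runs Algorithm 1 on $N_1$ examples chosen uniformly without replacement.

**Proof of Part 1.** Fix the coins used to train the teachers. Then one example affects one block. By Lemma 17, the clipped server has a $(1,\zeta)$-private transcript. By the coupling in Appendix C.1, Algorithm 1 has a $(1,(2+e)\zeta)$-private transcript, and $(2+e)\zeta\le\delta$. Part 3 of Fact 13, applied for each fixed user, gives $(\varepsilon,\delta)$.

**Proof of Part 2.** Except with probability $5\zeta+\beta/4\le\beta$, the real and clipped servers agree, the good event holds, and every $\pi_h\le4a$. Fix a state between two prompts of such an execution.

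Call $x$ *exceptional* if $g(x)>3\omega$ and at least half of the models of closed levels are farther than $4a$ from $p$ at $x$. A new block $(x,q)$ has $\mathrm{TV}(q(x),p(x))>a$ with probability at most $\eta_0/a\le a$. Otherwise, if $x$ is exceptional, the block is $3\omega$-bad. So the exceptional prompts have $D$-mass at most $5a$.

Let $x$ be non-exceptional. There are two cases.

- If $g(x)\le3\omega$, then the gate accepts unless a fresh estimate errs by more than $\Delta$ or the fresh noise exceeds $\omega/3$. This has probability at most $2\zeta\le a$.
- Otherwise a strict majority of the models are within $4a$ of $p$ at $x$. When the estimates in $\mathrm{Agg}$ succeed, each of these has radius at most $9a$. The selected model is then within $10a$ of a strict majority, and hence of one of these models. So $\mathrm{TV}(\mathrm{Agg}(x),p(x))\le14a+a$.

An accepted prompt is answered by $G$. In both cases, therefore, $\mathrm{TV}(P_t(x),p(x))\le\mathrm{TV}(G(x),p(x))+15a$. By (4),
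$$\mathrm{err}_D(P_t)\le\eta_1+5a+15a\le\alpha.$$

**Proof of Part 3.** The setup trains $n$ teachers. The setup and each response use $O(Ln)$ estimates, each with $O(\Delta^{-2}\log(nHT/\zeta))=n^{O(1)}$ samples. One sample needs at most one run of $\mathcal A$ and $O(ms)$ calls to models. The remaining steps are also polynomial in $N$. ∎

## F Lower Bounds

All bits in this appendix are added modulo 2. Accuracy implies $\mathbb E\,\mathrm{err}_D(P_t)\le1/8$ for every $t$.

We use one consequence of privacy. Let $\gamma_1,\dots,\gamma_T$ be real numbers determined by the task, the examples and a nonadaptive list of prompts, with $\mathbb E|\gamma_t|\le2$. Let $U:=\frac1T\sum_t\gamma_ty_t$, where $y_t\in\{0,1\}$ are the responses. Let $\mathbb E'$ denote expectation when the server's $i$-th example is replaced by a fixed one, while the prompts and the $\gamma_t$ are unchanged. Then
$$\mathbb E\,U\le e\sqrt{\mathbb E'U^2}+\frac{0.2}N.\tag{6}$$
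To see this, fix the task, the examples and the prompts. Integrate Definition 3 for the events $\{U>v\}$ over $0\le v\le\frac1T\sum_t|\gamma_t|$. Then average and apply the Cauchy–Schwarz inequality.

### F.1 Parts 1 and 2 of Theorem 12

**The family.** A prompt is a pair $(u,w)$, with an *identifier* $u\in[M]$ and a string $w\in\{0,1\}^M$. A task is given by a symmetric matrix $Z\in\{0,1\}^{M\times M}$ and a vector $c\in\{0,1\}^M$. For each $u$, the legitimate prompt is $(u,w)$ with $w(v)=Z(u,v)+c(u)$ for all $v$, and its response is $c(u)$.

From one example $((u',w'),y')$, the learner answers $(u,w)$ by $w(u')+w'(u)+y'$. By the symmetry of $Z$, this is correct on every legitimate prompt.

**Patterns.** Choose $Z$ and $c$ uniformly. Condition throughout on the identifiers $u_1,\dots,u_N$ of the examples being distinct, and call every other identifier *new*. The *pattern* of a prompt $(u,w)$ with new $u$ is the vector
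$$\big(w(u_i)+Z(u_i,u)\big)_{i\in[N]}.$$
Let the user send independent uniform prompts. Let $F_t(b)$ be the probability that $y_t=1$, given that the $t$-th prompt has a new identifier and pattern $b$.

Given the examples, a fresh legitimate prompt with a new identifier has a uniform response bit. Given that bit, it is uniform among the prompts with a new identifier whose pattern constantly equals the bit. The server's state depends on the task only through the examples. Before conditioning, the $N+1$ identifiers are distinct with probability at least $0.99$. Hence
$$0.99\cdot\frac{1-F_t(1^N)+F_t(0^N)}2\le\frac18,$$
so $F_t(1^N)-F_t(0^N)\ge0.74$. With $b^i:=1^i0^{N-i}$, there is an $i$ such that
$$\frac1T\sum_t\big(F_t(b^i)-F_t(b^{i-1})\big)\ge\frac{0.74}N.$$

**The tests.** For Part 1, keep the uniform prompts. Let $\gamma_t$ be $2^N$ if the pattern is $b^i$, let it be $-2^N$ if the pattern is $b^{i-1}$, and let it be $0$ for all other prompts. Then $\mathbb E\gamma_t^2\le2^{N+1}$.

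For Part 2, draw the prompts independently and uniformly among those with pattern $b^i$ or $b^{i-1}$, and let $\gamma_t$ be $2$ or $-2$ accordingly. The server is frozen, so its response probabilities are still given by $F_t$. Here $\mathbb E\gamma_t^2=4$.

In both cases, $\mathbb E|\gamma_t|\le2$ and $\mathbb E\,U\ge0.7/N$. By (6), $\mathbb E'U^2\ge0.033/N^2$.

**After the replacement.** The bits $Z(u_i,u)$ for new $u$ occur in no other example. They are also independent of the prompts, because even in Part 2 the $i$-th bit of the pattern is unconstrained. Under $\mathbb E'$, they are therefore independent of the other examples, the prompts and the responses jointly.

Flipping $Z(u_i,u)$ negates $\gamma_t$ for the prompts with identifier $u$, and changes no other $\gamma_t$. So a cross term of $\mathbb E'U^2$ vanishes unless its two identifiers coincide. They coincide with probability at most $1/(M-N)$, and given all identifiers, $\mathbb E|\gamma_t\gamma_{t'}|\le4$ for $t\ne t'$. Hence
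$$\frac{0.033}{N^2}\le\frac{\mathbb E\gamma_1^2}T+\frac4{M-N}\le\frac{\mathbb E\gamma_1^2}T+\frac{0.011}{N^2}.$$
So $T\le50N^2\,\mathbb E\gamma_1^2$, which proves both parts. ∎

### F.2 Part 3 of Theorem 12

**The family.** Let $M:=400(N+T)^2$. A task is given by an arbitrary $Z\in\{0,1\}^{M\times M}$ and $c\in\{0,1\}^M$. It has two types of legitimate prompts, each marked with its type:

- $M$ *key* prompts $(u,Z(u,\cdot))$, with response $0$;
- $M$ *cipher* prompts $(v,Z(\cdot,v)+c(v)1^M)$, with response $c(v)$.

One key decodes every cipher. Under the uniform $D$, a sample of size $j$ contains no key with probability $2^{-j}$.

**The user.** Choose $Z$ and $c$ uniformly. In round $t$, the user draws $v_t\in[M]$ and $\vartheta_t\in[0,1]$ uniformly, and a vector $b_t$ of $M$ independent Bernoulli$(\vartheta_t)$ bits. The user sends the cipher prompt $(v_t,Z(\cdot,v_t)+b_t)$.

Condition on the identifiers of the examples, of the $T$ prompts and of a fresh prompt being distinct. This has probability at least $0.99$. Condition also on which examples are keys, and let $h$ be their number.

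The server sees the $h$ bits of $b_t$ at its keys, which we again call the pattern. The other bits are hidden by independent uniform entries of $Z$. Define $F_t$ as before. A prompt with a constant pattern is distributed as a fresh cipher with that response. Ciphers have $D$-mass $1/2$, so
$$\mathbb E[F_t(1^h)-F_t(0^h)]\ge1-\frac{1}{2\cdot0.99}\ge0.49,$$
where the expectation is over the positions of the keys.

**The test.** Fix a key $i$. Let $j$ be the number of ones among the other $h-1$ bits of the pattern. Then $j$ is uniform on $\{0,\dots,h-1\}$. Given those bits, bit $i$ equals one with probability $\pi=(j+1)/(h+1)$.

Let $\gamma_t$ be $1/\pi$ if bit $i$ is one, and $-1/(1-\pi)$ otherwise. Let $U_i$ be the resulting statistic. Then $\mathbb E|\gamma_t|=2$ and
$$\mathbb E\gamma_t^2=\frac1h\sum_{j=0}^{h-1}\frac{(h+1)^2}{(j+1)(h-j)}\le4(1+\ln N).$$
The mean $\mathbb E[\gamma_ty_t]$ is the expected change in $F_t$ when bit $i$ goes from zero to one. Summing over the keys telescopes over $j$, and gives
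$$\sum_i\mathbb E\,U_i=\frac1T\sum_t\big(F_t(1^h)-F_t(0^h)\big).$$

When key $i$ is replaced, its bit is hidden in every round. Given the other bits of the patterns and everything the server sees, the $\gamma_t$ are then independent with mean zero. Hence $\mathbb E'U_i^2\le4(1+\ln N)/T$.

Summing (6) over at most $N$ keys, and averaging over their positions, gives
$$0.49\le2eN\sqrt{(1+\ln N)/T}+0.2.$$
Therefore $T\le400N^2(1+\ln N)$. ∎
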